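# A short proof of the limit theory for optimal treatment length strategies with quality-adjusted lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Ertefaie, Duttweiler and Johnson (2024) choose when to start a treatment by maximizing an inverse probability weighted estimate of restricted quality-adjusted lifetime. Their main theorem states that the estimated value function has a Gaussian limit, that its maximum is asymptotically normal, and that smoothing the decision rule changes this maximum negligibly. We give a short proof. We treat the bandwidth as one more index of a Donsker class, with bandwidth zero giving the unsmoothed rule. A single expansion then covers both estimators and any number of stages, and leaves only a deterministic bias. The proof needs no lower bound on the bandwidth and allows it to depend on the data. We make explicit the regularity conditions used in the original proof, and we adapt the argument to highly adaptive lasso weights.

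## 1 Introduction

### 1.1 Motivation

An irreversible intervention, such as a feeding tube in amyotrophic lateral sclerosis, may lengthen life while lowering its quality. Sun et al. (2024) therefore time the intervention so as to maximize quality-adjusted lifetime. Inference for the best attainable value rests on their Theorem 2, which they designate as their main result. Its proof has to handle estimated weights, a discontinuous criterion, and a smoothed criterion that changes with the sample size.

### 1.2 Limit Theory for Optimal Treatment Strategies

Weighted estimation for quality-adjusted lifetime goes back to Zhao and Tsiatis (1997). Zhang et al. (2012) maximized a weighted value estimate over a parametric class of rules. Jiang et al. (2017) added kernel smoothing for survival outcomes and obtained a four-part theorem of the type studied here, for one and two stages.

Most of the proof in Sun et al. (2024) compares the smoothed and unsmoothed empirical criteria. Following Heller (2007), it uses conditional empirical distribution functions, integration by parts and a theorem on oscillations of the empirical process. One stage and two stages are worked out separately, and the general case is left to analogy.

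Our ingredients are classical. Expansions of an optimal value are due to Shapiro (1991), and Luedtke and Chambaz (2017) use equicontinuity in a similar way for policy learning. Indexing an empirical process by a bandwidth is familiar from kernel estimation (Einmahl and Mason, 2005). Wu and Wang (2021) apply empirical process methods to a smoothed one-stage rule. Wolf et al. (2026) obtain Gaussian limits for multistage stochastic policies whose probabilities stay away from zero and one. For the highly adaptive lasso we use the score equation idea of van der Laan et al. (2019) and Ertefaie et al. (2023).

### 1.3 Our contribution

We avoid the direct comparison of the two empirical criteria. The proof has three steps.

1. A smoothed rule is an ordinary rule with random thresholds. These have mean zero, so the bias is quadratic in the bandwidth.
2. One Taylor expansion of the weights holds uniformly in the target time, the rule and the bandwidth, including bandwidth zero.
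3. A two-sided inequality passes this expansion to the maximum.

The only external tools are textbook properties of Donsker classes, on which the original proof also relies. The oscillation theorem, the case analysis over stages and the Taylor expansions in the rule parameter all disappear. Theorems 1 and 2 of Sun et al. are proved together. A short addition gives their Theorem 3, under a uniform form of its hypotheses.

## 2 Preliminaries

### 2.1 Notation

We observe $n$ independent subjects with law $P$ at landmarks $0=l_0<\dots<l_K$, and put $l_{K+1}=\infty$. A subject has lifetime $T$, censoring time $C$, covariates $Z_j$ and binary treatments $0=A_0\le A_1\le\dots\le A_K$. Quality of life lies in $[0,1]$, is recorded at each landmark, and stays constant until the next landmark or death. Its integral over $[0,T]$ is the quality-adjusted lifetime $U$.

For $x\in(0,L_U]$, let $T(x)$ be the earlier of $T$ and the first time at which accumulated quality reaches $x$. Put
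$$\Delta_c(x)=I\{C>T(x)\},\qquad C_j(x)=I\{C\le T(x),\ C<l_{j+1}\},$$
and let $l(x)$ be the largest $j$ with $l_j\le\min\{T(x),C\}$. The indicators $I(U>x)$, $\Delta_c(x)$, $C_j(x)$ and $I\{j\le l(x)\}$ are monotone in $x$. We usually suppress $x$.

List the treatment and censoring indicators $A_j$, $C_j(x)$ in time order as $B_1,\dots,B_m$, omitting any that vanish identically. Let $X_k$ be the history preceding $B_k$. Call $B_k$ *live* if its landmark satisfies $j\le l(x)$ and, for a treatment indicator, $A_{j-1}=0$. The indicator $\kappa_k$ of this event is a function of $X_k$.

When $B_k$ is live, write $h_k=\operatorname{expit}(b_k)=P(B_k=1\mid X_k)$. Define
$$H=\prod_k\{h_k^{B_k}(1-h_k)^{1-B_k}\}^{\kappa_k},\qquad \varepsilon_k=\frac{\partial\log H}{\partial b_k}=\kappa_k(B_k-h_k).$$
When $\Delta_c=1$, $H$ is the product $H_aH_c$ of Sun et al. We write $\mathbb P_n$ for the empirical measure and $\|\cdot\|$ for the $L_2(P)$ norm.

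### 2.2 Causal Estimands and Weights

For a unit vector $\eta$, let $r_j=\eta^\top Z_j$ if the subject is untreated and under observation on reaching $l_j$, and let $r_j=1$ otherwise. Strategy $\eta$ prescribes $A_j=I(r_j\ge0)$. Let $U^\eta$ be the potential uncensored outcome under this strategy. The targets are
$$S(x;\eta)=P(U^\eta>x),\qquad R(\eta)=\int S(x;\eta)\,d\mu(x),$$
where $\mu$ is a finite measure on $(0,L_U]$. Lebesgue measure gives restricted quality-adjusted lifetime, and a point mass gives a survival probability.

Let $\Phi$ be the standard normal distribution function. Put $\Phi_\nu(r)=\Phi(r/\nu)$ for $0<\nu\le1$ and $\Phi_0(r)=I(r\ge0)$. The weight with bandwidth $\nu$ is
$$W=\frac{\Delta_c}{H}\prod_{1\le j\le l(x)}\big[A_j\Phi_\nu(r_j)+(1-A_j)\{1-\Phi_\nu(r_j)\}\big].\tag{1}$$
Define
$$S(x;\eta,\nu)=\frac{P\{WI(U>x)\}}{PW},\qquad \psi=\frac{W\{I(U>x)-S(x;\eta,\nu)\}}{PW},$$
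so that $P\psi=0$. Let $R(\eta,\nu)=\int S(x;\eta,\nu)\,d\mu(x)$.

We also use shifted thresholds. For $t\in\mathbb R^K$, let $W^t$ be (1) with $I(r_j\ge t_j)$ in place of $\Phi_\nu(r_j)$, and put
$$R^t(\eta)=\int P\{W^tI(U>x)\}\,d\mu(x).$$

## 3 Estimation

### 3.1 Unsmoothed and Smoothed Estimators

Substituting fitted logits $\hat b_k$ in (1) gives $\hat W$. Set
$$\hat S(x;\eta,\nu)=\frac{\mathbb P_n\{\hat WI(U>x)\}}{\mathbb P_n\hat W},\qquad \hat R(\eta,\nu)=\int\hat S(x;\eta,\nu)\,d\mu(x).$$
The two estimators of the optimal value in Sun et al. are
$$\hat R(\hat\eta_{opt})=\sup_\eta\hat R(\eta,0),\qquad \tilde R(\tilde\eta_{opt})=\sup_\eta\hat R(\eta,\nu_n).$$
We allow $\nu_n=\nu_n(\eta)$ to depend on $\eta$ and on the data, and write $\bar\nu_n=\sup_\eta\nu_n(\eta)$.

### 3.2 Fitting the Weights

The parametric estimator fits each $b_k$ by logistic regression. The highly adaptive lasso maximizes the logistic likelihood over functions $\sum_i\beta_i\phi_i$ with $\sum_i|\beta_i|\le\lambda_n$. Here the $\phi_i$ are a constant and finitely many orthant indicators in $X_k$, whose corners may depend on the data.

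The lasso is fitted on a risk set determined by $X_k$. This is either $\{\kappa_k=1\}$ or a larger set, free of $x$, on which $h_k$ still denotes $P(B_k=1\mid X_k)$. Outside it, we set $b_k$ and every $\phi_i$ to zero.

## 4 Theoretical properties

### 4.1 Assumptions

**Assumption 1** (identification).

- a. $I(U>x)=I(U^\eta>x)$ for a subject who follows $\eta$ through $l(x)$ and has $\Delta_c(x)=1$.
- b. Given $X_k$, a live $B_k$ is independent of the potential outcomes.
- c. The logits $b_k$ are uniformly bounded.

These are the usual consistency, sequential randomization and positivity conditions.

**Assumption 2** (regularity of the optimum).

- a. $R(\eta)$ has a unique maximizer $\eta_{opt}$.
- b. $P(r_j=0)=0$ for each $j$ and $\eta$.
- c. For $(\eta,t)$ near $(\eta_{opt},0)$, each function $t_j\mapsto R^t(\eta)$ has a Lipschitz derivative, with a common constant.

Sun et al. do not list Assumption 2 among their conditions (C.1)–(C.5), but their proof uses it. Step 2 of the proof of their Theorem 1 takes $\eta_{opt}$ to be the maximizer of a smooth function, which presupposes 2a.

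Their Step 3 uses a density condition that gives 2b and 2c. To see this, write
$$R^t(\eta)=c+P\{G\,I(r_j<t_j)\},$$
where the constant $c$ and the bounded variable $G$ do not involve $t_j$. They condition on variables $L$ that are treated as determining $G$. They then take the conditional distribution function $F(\cdot\mid L)$ of the score to have a bounded second derivative, uniformly in $\eta$. Hence $r_j$ has no atom at zero, and $\partial^2R^t/\partial t_j^2=P\{GF''(t_j\mid L)\}$ is bounded. More generally, 2c holds if the density of $r_j$ times $E(G\mid r_j)$ is uniformly Lipschitz near zero.

Section 5 shows that the conclusions can fail without 2b or 2c.

### 4.2 Parametric Weights

**Assumption 3** (logistic models). We have $b_k=\gamma_k^\top v_k$ and $\hat b_k=\hat\gamma_k^\top v_k$, with bounded regressors $v_k$ and no dependence on $x$. Moreover, $\hat\gamma_k-\gamma_k=\mathbb P_n\zeta_k+o_p(n^{-1/2})$ for a bounded $\zeta_k$ of mean zero.

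This is (C.1) and (C.3) of Sun et al., with the usual expansion of the logistic maximum likelihood estimator that they record alongside. Define
$$D^{par}=\psi-\sum_kP(\psi\varepsilon_kv_k)^\top\zeta_k,\qquad IC^{par}=\int D^{par}(x;\eta_{opt},0)\,d\mu(x).$$
The vector $-P(\psi\varepsilon_kv_k)$ is the derivative of the population weighted ratio with respect to $\gamma_k$. So these are the influence functions of Sun et al.

**Theorem 1.** *Let Assumptions 1 and 3 hold.*

1. *$\hat R(\eta,0)\to_pR(\eta)$, uniformly in $\eta$.*
2. *The process $n^{1/2}\{\hat R(\eta,0)-R(\eta)\}$, indexed by $\eta$, converges weakly in the supremum norm to a centered Gaussian process.*
3. *Under Assumptions 2a–b, $n^{1/2}\{\hat R(\hat\eta_{opt})-R(\eta_{opt})\}\to_dN\big(0,P\{(IC^{par})^2\}\big)$.*
4. *Under Assumption 2, if $n\bar\nu_n^4\to_p0$, then $n^{1/2}\{\hat R(\hat\eta_{opt})-\tilde R(\tilde\eta_{opt})\}\to_p0$.*

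*Parts 1 and 2 also hold for $\hat S(x;\eta,0)$, jointly in $(x,\eta)$. Furthermore, under Assumptions 2a–b, whenever $\bar\nu_n\to_p0$,*
$$\sup_\eta\hat R(\eta,\nu_n)=\sup_\eta R(\eta,\nu_n)+\mathbb P_nIC^{par}+o_p(n^{-1/2}).\tag{2}$$

Lebesgue measure gives Theorem 2 of Sun et al., and a point mass gives their Theorem 1. Their condition $n\nu_n\to\infty$ is not needed. Their recommended bandwidth, proportional to $n^{-1/3}$ times the sample standard deviation of the scores, is random and varies with $\eta$. It is covered as well.

### 4.3 Nonparametric Weights

Take $\nu=0$ and define
$$f_k=\frac{E(\psi\varepsilon_k\mid X_k)}{h_k(1-h_k)},\qquad D^{npar}=\psi-\sum_kf_k\varepsilon_k,\qquad IC^{npar}=\int D^{npar}(x;\eta_{opt})\,d\mu(x).$$

**Assumption 4** (undersmoothing). For some constant $M$ and each $k$, the following hold uniformly in $\eta$ and in $x$ in the support of $\mu$.

- a. The functions $b_k$ and $f_k$ lie in a uniformly bounded Donsker class, such as a sectional variation ball of càdlàg functions. Also, $\lambda_n\le M$ and $\|\hat h_k-h_k\|=o_p(n^{-1/4})$.
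- b. $\min_{i:\hat\beta_i\ne0}|\mathbb P_n\{\phi_i(B_k-\hat h_k)\}|=o_p(n^{-1/2})$.
- c. Some $g_k=\sum_i\alpha_i\phi_i$ with $\sum_i|\alpha_i|\le M$ satisfies $\|g_k-f_k\|=O_p(n^{-1/4})$.

**Theorem 2.** *Under Assumptions 1, 2a–b and 4, the highly adaptive lasso estimator satisfies*
$$\hat R(\hat\eta_{opt})-R(\eta_{opt})=\mathbb P_nIC^{npar}+o_p(n^{-1/2}).$$
*The same holds with cross-fitting over a fixed number of asymptotically equal folds, if Assumption 4 holds in each training sample.*

This corresponds to Theorem 3 of Sun et al. Parts a–c are the counterparts of their complexity and rate requirements, their score condition and their approximation assumption.

Two features are explicit here and absent from their statement. One is uniformity, which we use to maximize and integrate. The other is the coefficient bound in 4c, a discrete form of the finite variation they assume for $f_k$. Either form is restrictive, since the indicator of an oblique half-space has infinite sectional variation. We do not claim Theorem 2 without these two conditions. Neither plays any role in Theorem 1.

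## 5 Examples

Let $K=2$, $l_j=j$ and $L_U=4$, with quality equal to one and $\mu$ Lebesgue measure. Every live indicator is a fair coin toss, censoring occurs at landmarks, and the weights are fitted by logistic regression. The score at both landmarks is $\eta_1+\eta_2Z$, for a single $Z\in[-1,1]$.

Let $T\in\{3,4\}$. The conditional probability that $T=4$ is $1/2$ without treatment, $1/2+Z/4$ if treatment starts at $l_1$, and $3/4$ if it starts at $l_2$. No unsmoothed strategy starts at $l_2$, so
$$R(\eta)=7/2+E\{ZI(\eta_1+\eta_2Z\ge0)\}/4.$$
In both examples below, $\eta_{opt}=(0,1)$ is the unique maximizer and $R$ is smooth near it.

**Part 4 can fail without Assumption 2c.** Let $Z$ be uniform, so that 2b holds. For $t\in[-1,1]^2$,
$$R^t(\eta_{opt})=R(\eta_{opt})-t_1^2/16+(t_1-t_2)_+/8.$$
Equation (A.2) below gives $R(\eta_{opt},\nu)=R(\eta_{opt})+\nu/(8\sqrt\pi)+O(\nu^2)$. By (2), the statistic in part 4 diverges when $\nu_n=n^{-1/3}$.

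**Part 3 can fail without Assumption 2b.** Move half the mass of $Z$ to zero. The rules $I(Z\ge0)$ and $I(Z\ge1/n)$ differ in value by $O(n^{-2})$. Their influence functions have distinct limits, since on $\{Z=0\}$ the difference depends on $T$. By (A.5), the statistic in part 3 is at least a quantity that converges in law to the maximum of two distinct centered jointly normal variables. This maximum has positive mean, which rules out a centered normal limit.

## 6 Discussion

Equation (2) shows that smoothing has no first-order effect on sampling variability. Under Assumptions 2a–b, with a vanishing bandwidth, the two maximized estimators are equivalent if and only if
$$\sup_\eta R(\eta,\nu_n)-R(\eta_{opt})=o_p(n^{-1/2}).$$
Assumption 2c serves only to verify this condition. The first example suggests caution when covariates are carried forward between visits, because repeated scores can make the bias linear in the bandwidth.

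## S1 Appendix

Call a class of functions *good* if it is uniformly bounded and $P$-Donsker. We use three standard facts (van der Vaart and Wellner, 1996, Sections 2.1, 2.6 and 2.10), with the usual conventions on outer probability.

**(E1)** The following VC classes are good: indicators of nested sets; indicators of orthants; uniformly bounded subsets of a finite-dimensional function space; and $\{F\circ v\}$, where $F$ is a fixed bounded monotone function and $v$ ranges over a finite-dimensional space.

**(E2)** Finite unions and symmetric convex hulls of good classes are good. So is the class obtained by applying a fixed locally Lipschitz function to members of finitely many good classes.

**(E3)** On a good class, $n^{1/2}(\mathbb P_n-P)$ converges weakly to a tight centered Gaussian process. If $\delta_n=o_p(1)$, then $(\mathbb P_n-P)(f-f')=o_p(n^{-1/2})$ uniformly over members with $\|f-f'\|\le\delta_n$.

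### S1.1 Proof of Theorem 1

#### Step 1: Random thresholds and the smoothing bias

Suppose that every $t_j\le1$, so that the shifted rule never withdraws treatment. Let $d_k$ be the value it prescribes for $B_k$, with $d_k=0$ for censoring. Then $W^t=\prod_k\omega_k$, where
$$\omega_k=\frac{I(B_k=d_k)}{P(B_k=d_k\mid X_k)}\ \text{ if $B_k$ is live},\qquad \omega_k=1\ \text{ otherwise}.$$
Since $E(\omega_k\mid X_k)=1$, successive conditioning gives $PW^t=1$. By Assumption 1b, this remains true conditionally on $U^\eta$. Taking $t=0$ and using Assumption 1a, we get $S(x;\eta,0)=S(x;\eta)$.

Let $\xi_1,\dots,\xi_K$ be independent standard normal variables, independent of the data. Since $\Phi_\nu(r)=E_\xi I(r\ge\nu\xi_j)$,
$$W=E_\xi W^{\nu\xi}.\tag{A.1}$$
Restricting to the event that all $\xi_j\le0$ shows that $PW\ge2^{-K}$.

Fix $\delta\in(0,1]$ and put $\tau_j=\nu\xi_jI(|\nu\xi_j|\le\delta)$. By Chebyshev's inequality, $\tau\ne\nu\xi$ with probability at most $K\nu^2/\delta^2$. The weights are bounded, so $W=E_\xi W^\tau+O(\nu^2)$. Hence $PW=1+O(\nu^2)$ and
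$$R(\eta,\nu)=E_\xi R^\tau(\eta)+O(\nu^2).\tag{A.2}$$

Under Assumption 2c, take $\delta$ small and replace $\tau_1,\dots,\tau_K$ by zero one at a time, as in Lindeberg's method. Each $\tau_j$ has mean zero and is independent of the others, so the linear Taylor term has expectation zero. Each replacement therefore costs $O(E\tau_j^2)=O(\nu^2)$. Thus
$$R(\eta,\nu)=R(\eta)+O(\nu^2),\quad\text{uniformly for $\eta$ near }\eta_{opt}.\tag{A.3}$$

#### Step 2: One expansion for all bandwidths

All statements in this step are uniform in $x$, $\eta$ and $\nu\in[0,1]$. By Assumption 3 and (E1), the logits have the following property.

> (L) The $b_k$ and, with probability tending to one, the $\hat b_k$ lie in a fixed good class, and $\|\hat b_k-b_k\|=o_p(n^{-1/4})$.

The functions $r_j/\nu$ lie in one finite-dimensional space, however small $\nu>0$ is. So the functions $\Phi_\nu(r_j)$, including those with $\nu=0$, form a good class. The indicators that are monotone in $x$ also form good classes.

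Let $\hat\psi=\hat W\{I(U>x)-S\}/PW$, where $S=S(x;\eta,\nu)$. By (E2), the functions $W,\hat W,\psi,\hat\psi$ lie in a good class with probability tending to one. Moreover, $\|\hat W-W\|$ and $\|\hat\psi-\psi\|$ are $o_p(1)$. Since $P\psi=0$, (E3) gives
$$\mathbb P_n\hat W=PW+o_p(1),\qquad \mathbb P_n\hat\psi=\mathbb P_n\psi+P\hat\psi+o_p(n^{-1/2}).$$

Taylor expansion of $1/H$ in the bounded logits gives
$$\hat\psi=\psi-\sum_k\psi\varepsilon_k(\hat b_k-b_k)+O\Big\{\sum_k(\hat b_k-b_k)^2\Big\}.$$
So (L) implies
$$\mathbb P_n\hat\psi=\mathbb P_n\psi-\sum_kP\{\psi\varepsilon_k(\hat b_k-b_k)\}+o_p(n^{-1/2}).\tag{A.4}$$

By Assumption 3, the right side is $\mathbb P_nD+o_p(n^{-1/2})$ with $D=D^{par}$. The functions $D$ have mean zero and form a good class, so $\mathbb P_nD=O_p(n^{-1/2})$. Therefore
$$\hat S-S=\frac{PW}{\mathbb P_n\hat W}\,\mathbb P_n\hat\psi=\mathbb P_nD+o_p(n^{-1/2}).\tag{A.5}$$
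Setting $\nu=0$ and applying (E3) proves parts 1 and 2 for $\hat S$. Integration against $\mu$ is linear and continuous in the supremum norm, so they follow for $\hat R$.

#### Step 3: Taking the maximum

By Assumption 2b and bounded convergence, $(\eta,\nu)\mapsto\Phi_\nu(r_j)$ is continuous in $L_2(P)$, including at $\nu=0$. The quantities $W$, $S$, $\psi$ and $D$ are $L_2(P)$-Lipschitz in these $K$ functions, uniformly in $x$. Hence $R(\eta,\nu)$ is uniformly continuous on its compact domain, and
$$\sup_x\|D(x;\eta,\nu)-D(x;\eta_{opt},0)\|\to0\quad\text{as }(\eta,\nu)\to(\eta_{opt},0).\tag{A.6}$$

Write $\hat R_n(\eta)=\hat R\{\eta,\nu_n(\eta)\}$ and $R_n(\eta)=R\{\eta,\nu_n(\eta)\}$. Choose points $\hat\eta_n$ and $\eta_n$ at which these functions are within $1/n$ of their respective suprema. Then
$$(\hat R_n-R_n)(\eta_n)-\frac1n\ \le\ \sup\hat R_n-\sup R_n\ \le\ (\hat R_n-R_n)(\hat\eta_n)+\frac1n.$$

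Both functions converge uniformly in probability to $R(\eta)$, which is continuous and has a unique maximizer on the sphere. So $\hat\eta_n$ and $\eta_n$ tend to $\eta_{opt}$ in probability. By (A.5), (A.6) and (E3), both ends of the display equal $\mathbb P_nIC^{par}+o_p(n^{-1/2})$. This proves (2). The choice $\nu_n=0$ and the central limit theorem give part 3.

Finally, (A.3) shows that, with probability tending to one,
$$R(\eta_{opt})-O(\bar\nu_n^2)\le R_n(\eta_{opt})\le\sup R_n\le R_n(\eta_n)+\frac1n\le R(\eta_{opt})+O(\bar\nu_n^2)+\frac1n.$$
If $n\bar\nu_n^4\to_p0$, then $\sup R_n=R(\eta_{opt})+o_p(n^{-1/2})$. Subtracting (2) at bandwidth zero from (2) at bandwidth $\nu_n$ proves part 4. ∎

### S1.2 Proof of Theorem 2

The fitted logits lie in $M$ times the symmetric convex hull of a good class. They are bounded, so $\|\hat b_k-b_k\|=O(\|\hat h_k-h_k\|)$. Thus (L) holds, and so does (A.4). Fix $k$ and drop it from the notation.

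The likelihood scores are $s_i=\mathbb P_n\{\phi_i(B-\hat h)\}$. By first-order optimality, $\hat\beta$ maximizes $\sum_i\beta_is_i$ over the $\ell_1$ ball. Hence $\sum_i\hat\beta_is_i=\lambda_n\max_i|s_i|$, which forces $|s_i|$ to be maximal whenever $\hat\beta_i\ne0$. The minimum in Assumption 4b is therefore the maximum over all basis functions, and
$$|\mathbb P_n\{g(B-\hat h)\}|\le M\max_i|s_i|=o_p(n^{-1/2}).\tag{A.7}$$

Write $\approx$ for equality up to a uniform $o_p(n^{-1/2})$ term. Then
$$\begin{aligned}
P\{\psi\varepsilon(\hat b-b)\}&=P\{fh(1-h)(\hat b-b)\}&&\text{by the definition of }f\\
&\approx P\{f(\hat h-h)\}&&\text{by Taylor expansion and (L)}\\
&\approx P\{g(\hat h-h)\}&&\text{by Cauchy–Schwarz, 4a and 4c}\\
&\approx\mathbb P_n\{g(\hat h-h)\}&&\text{by (E3)}\\
&\approx\mathbb P_n\{g(B-h)\}&&\text{by (A.7)}\\
&\approx\mathbb P_n\{f(B-h)\}&&\text{by (E3), as }P\{(g-f)(B-h)\}=0.
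\end{aligned}$$
The last term equals $\mathbb P_n(f\varepsilon)$, because $f$ vanishes where $\kappa=0$.

The functions $D^{npar}$ have mean zero, form a good class, and are $L_2(P)$-Lipschitz in $\psi$. Substitution in (A.4) therefore gives (A.5) with $D=D^{npar}$. Step 3 with $\nu_n=0$ proves the claim.

With cross-fitting, apply (A.4) to each validation sample and the chain above to the corresponding training sample. On a good class, either family of empirical measures averages over the folds to $\mathbb P_n+o_p(n^{-1/2})$. Hence (A.5) is unchanged. ∎

**Remark.** Let $Q_k=P(U^\eta>x\mid X_k)$. The conditioning argument of Step 1, with $t=0$, gives
$$f_k\varepsilon_k=\omega_1\cdots\omega_{k-1}(\omega_k-1)\{Q_k-S(x;\eta)\}.$$
So $\sum_kf_k\varepsilon_k$ is the term $D_{CAR}$ of Sun et al., with the outcome regression centered at $S(x;\eta)$. Their displayed formula omits this centering, which the normalized estimator requires. Indeed, if $U>x$ surely, then $\hat S=1$ and the influence function must vanish.
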